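\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bz}{\mathbf z}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bD}{\mathbf D}
\newcommand{\bK}{\mathbf K}
\newcommand{\bL}{\mathbf L}
\newcommand{\bM}{\mathbf M}
\newcommand{\one}{\mathbf 1}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Principal points of elliptical distributions:\\
from squared error to non--quadratic losses}
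\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$ points that best represent a centred elliptical element of a Hilbert
space in mean squared error are known to span a space of leading
eigenfunctions. We extend this principal subspace theorem to non--quadratic
losses and to local minimizers. For normal scale mixtures, which include all
elliptical laws of infinite rank, it holds for the $L^r$ error whenever
$0<r\le4$, and for every nondecreasing concave function of the squared
distance. This covers $k$--medians and the Huber, biweight and truncated
losses. Bounded losses need no moment assumption, and larger exponents are
allowed when the effective rank is large. We also prove a rearrangement
inequality: every finite--dimensional subspace has an isometric copy, spanned by
leading eigenfunctions, that is at least as good for all concave criteria at
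once. Some restriction on the loss is necessary: for a suitable convex loss, the
three principal points of a gaussian vector must use its direction of least
variance.
\end{abstract}

\noindent{\em Key words and phrases:} convex order, elliptical distributions,
functional quantization, $k$--medians, principal points, self--consistency.

\section{Introduction}

\subsection{Motivation}

A population of curves may be summarized by a few typical profiles or by a few
principal components. Elliptical symmetry ties the two summaries together.
Flury's \cite{flury} principal points are the population version of the
$k$--means centres. The \emph{principal subspace theorem} of Tarpey, Li and
Flury \cite{tlf} says that, for a centred elliptical vector, their span is
generated by leading eigenvectors of the covariance. Luschgy and Pag\`es
\cite{lp02} and Tarpey and Kinateder \cite{tk} obtained it for gaussian
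processes. Bali and Boente \cite[Theorem 3.3]{bb}, whose result is our starting
point, proved it for elliptical elements of a separable Hilbert space with
finite second moment. Later work relaxed the distributional assumption; see
Matsuura and Kurata \cite{mk} and Tarpey and Loperfido \cite{tl}.

All these results concern squared error. With outliers or heavy tails one
prefers $k$--medians or a bounded loss, and quantization theory works with an
arbitrary power $r$ of the distance. For the $L^r$ error, existence and
stationarity of minimizers are studied by Graf, Luschgy and Pag\`es \cite{glp},
and local minimizers by Luschgy and Pag\`es \cite{lp25}. To our knowledge, no
principal subspace theorem was available for any $r\ne2$. The closest result is
that of Boente, Salibi\'an--Barrera and Tyler \cite{bst}, who show without
moment assumptions that principal subspaces minimize the residual norm
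stochastically. There the approximating set is a whole subspace, not a finite
set.

The quadratic proofs separate the coordinates inside the span of the points from
those outside it, using linear conditional expectations and Pythagoras'
theorem. Any other loss couples the two groups. We proceed differently. The
gradient of the risk in the $j$th eigendirection is given by a $k\times k$
matrix function evaluated at the $j$th eigenvalue. For the losses we consider,
this function is monotone after a normalization. A triangular flow, which moves
the points towards the leading eigenfunctions, then lowers the risk.

Section \ref{ellip} recalls the structure of elliptical laws and states the
rearrangement inequality. Section \ref{self} contains the main result, Theorem
\ref{main}, followed by the case $k=2$ and a counterexample with $k=3$. Proofs
are given in the Appendix.

\section{Elliptical families}\label{ellip}

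\subsection{Review of known representations}

Let $\cH$ be a real separable Hilbert space of dimension $2\le d\le\infty$, and
let $\Gamma$ be a compact, self--adjoint, positive semidefinite operator. A
random element $V$ is elliptical with centre $\mu$ and scatter $\Gamma$ if
$E\exp(\mathrm i\ip{h}{V-\mu})$ is a function of $\ip{h}{\Gamma h}$. Throughout,
$\mu=0$ and $P(V=0)<1$. We replace $\cH$ by the closure of the range of
$\Gamma$. This space carries $V$, and projecting a point onto it does not
increase the distance to $V$. Thus $\Gamma$ has eigenvalues
$\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal eigenbasis
$\phi_1,\phi_2,\dots$. A subspace is \emph{principal} if it equals
$\mathrm{span}(\phi_1,\dots,\phi_q)$ for some $q\ge0$ and some choice of this
basis.

Let $\mathbf B$ and $\mathbf U$ be uniform on the unit ball and on the unit
sphere of $\mathbb R^d$. We use representations $V=SX$ in distribution, where
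$S\ge0$ is independent of $X$ and
\begin{itemize}
\item[(E1)] $X$ is centred gaussian with covariance $\Gamma$, or
\item[(E2)] $d<\infty$ and $X=\Gamma^{1/2}\mathbf B$, or
\item[(E3)] $d<\infty$ and $X=\Gamma^{1/2}\mathbf U$.
\end{itemize}
If $d<\infty$, every elliptical law has the form (E3) \cite{muirhead}. Those
whose density is a nonincreasing function of $\ip{x}{\Gamma^{-1}x}$ have the
form (E2). If $d=\infty$, then $\Gamma$ has finite trace and every elliptical
law has the form (E1) \cite{bst}. We call $V$ a \emph{normal mixture} in case
(E1), and \emph{unimodal} in cases (E1) and (E2). Neither property is a
restriction when $d=\infty$.

\subsection{A rearrangement inequality}

\begin{theorem}\label{rearr}
Let $\cW\subset\cH$ be a finite--dimensional subspace. There is a linear
isometry $O$ of $\cW$ onto a principal subspace, depending only on $\cW$ and
$\Gamma$, with the following property. For every unimodal elliptical $V$ with
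scatter $\Gamma$, all $k\ge1$ and $a_1,\dots,a_k\in\cW$, and every continuous
concave $\Psi:[0,\infty)^k\to\mathbb R$ of polynomial growth,
\[
E\,\Psi\big(\|V-Oa_1\|^2,\dots,\|V-Oa_k\|^2\big)\le
E\,\Psi\big(\|V-a_1\|^2,\dots,\|V-a_k\|^2\big),
\]
whenever both sides are defined in $[-\infty,\infty]$.
\end{theorem}

If $E\|V\|^2<\infty$, this says that $O$ increases the vector of squared
distances in the convex order. One may take $\Psi(\bz)=\psi(\min_iz_i)$ with
$\psi$ concave and nondecreasing. For $d<\infty$, one may also take the negative
log--likelihood $-\log\sum_ip_i\sigma_i^{-d}e^{-z_i/(2\sigma_i^2)}$ of a mixture
of spherical normals with means $a_i$. Since $O$ is an isometry, it respects any
constraint on the mutual distances of the points.

\section{Self--consistent points and principal points}\label{self}

A \emph{loss} is a continuous nondecreasing function $\psi$ on $[0,\infty)$ with
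$\psi(0)=0$ and $\psi(x)>0$ for $x>0$. It is applied to the squared distance, so
the $L^r$ error corresponds to $\psi(x)=x^{r/2}$. The risk of
$\ba=(a_1,\dots,a_k)\in\cH^k$ and its open domains of attraction are
\[
R(\ba)=E\,\psi\Big(\min_{i}\|V-a_i\|^2\Big),\qquad
\cD_i=\{x:\|x-a_i\|<\|x-a_l\|\ \text{for all } l\ne i\}.
\]

\begin{definition}
Suppose that $R$ is finite. A global minimizer of $R$ is a set of
\emph{principal points}. A configuration $\ba$ with $P(V\in\cD_i)>0$ for all $i$
is \emph{locally principal} if it is a local minimizer of $R$, and
\emph{self--consistent} if $R(\ba')\ge R(\ba)-o(\|\ba'-\ba\|)$ as
$\ba'\to\ba$.
\end{definition}

When $R$ can be differentiated under the expectation, self--consistency reads
\[
E\big[\psi'(\|V-a_i\|^2)\,(V-a_i)\,\mathbb I_{\cD_i}(V)\big]=0,
\qquad 1\le i\le k.
\]
For $\psi(x)=x$ this is the usual condition $E(V\mid V\in\cD_i)=a_i$. The next
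lemma is standard.

\begin{lemma}\label{exist}
If $R$ is finite, principal points exist. They are locally principal, and hence
self--consistent.
\end{lemma}

We consider three sets of assumptions.
\begin{itemize}
\item[(A)] $\psi$ is concave and $V$ is a normal mixture.
\item[(B)] $\psi$ has a concave derivative on $(0,\infty)$ and $V$ is any
elliptical element.
\item[(C)] $\psi(x)=x^{r/2}$ with
$4<r<4+\frac1{2\lambda_1}\sum_{j>k}\lambda_j$, and $V$ is a normal mixture.
\end{itemize}
In each case $\psi(2x)/\psi(x)$ is bounded, so $R$ is finite as soon as
$E\psi(\|V\|^2)<\infty$.

\begin{theorem}\label{main}
Assume (A), (B) or (C), and $E\psi(\|V\|^2)<\infty$. Let $\cW$ be the span of
$a_1,\dots,a_k$ and let $q=\dim\cW$.
\begin{enumerate}
\item[a)] If $\ba$ is self--consistent, then $\cW$ is spanned by eigenfunctions
of $\Gamma$. Moreover, the affine hull of the points contains the centre $0$, so
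$q\le k-1$.
\item[b)] If $\ba$ is locally principal, and in particular if it is a set of
principal points, then $\cW$ is spanned by eigenfunctions associated with the $q$
largest eigenvalues of $\Gamma$.
\end{enumerate}
\end{theorem}

Theorem 3.3 of \cite{bb} is the case of b) in which $\psi(x)=x$ and the minimum
is global. Assumption (B) covers $2\le r\le4$. Assumption (A) covers $0<r\le2$,
Huber's loss, $\log(1+x)$, the biweight $1-(1-x/c)_+^3$ and the truncated loss
$\min(x,c)$. For the last two, no moment of $V$ is required. In particular, we
obtain the following.

\begin{corollary}
Let $V$ be elliptical with scatter of infinite rank, let $0<r\le4$, and assume
$E\|V\|^r<\infty$. Every $L^r$--optimal set of $k$ points spans a principal
subspace of dimension at most $k-1$.
\end{corollary}

If $\psi$ is concave and $V$ is unimodal but not a normal mixture, Theorem
\ref{rearr} still provides at least one set of principal points spanning a
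principal subspace.

\subsection{The case $k=2$ and a counterexample for $k=3$}

Two principal points are distinct, so Theorem \ref{main} forces $q=1$. This
extends the description given for squared error in \cite{flury} and
\cite[Theorem 3.5]{bb}.

\begin{corollary}
Under the assumptions of Theorem \ref{main} with $k=2$, every pair of principal
points has the form $\gamma_1\phi$, $\gamma_2\phi$, where $\phi$ is a unit
eigenfunction for $\lambda_1$ and $(\gamma_1,\gamma_2)$ minimizes
\[
E\,\psi\Big(\min_{i=1,2}(\ip V\phi-\gamma_i)^2+\|V-\ip V\phi\phi\|^2\Big).
\]
\end{corollary}

The stochastic optimality in \cite{bst} might suggest that Theorem \ref{main}
holds for every loss. It does not, even for convex losses and gaussian vectors.

\begin{theorem}\label{counter}
For every finite $d\ge4$ there are a centred gaussian vector in $\mathbb R^d$
with $\lambda_{d-1}>\lambda_d$ and a convex loss $\psi(x)=x+\nu(x-x_0)_+$, with
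$\nu,x_0>0$, such that no set of three principal points is contained in
$\phi_d^\perp$. In particular, no such set spans a principal subspace.
\end{theorem}

The proof uses the computer--assisted three--point theorem of Gou and Long
\cite{gl}. Nothing else in this paper depends on it. We do not know whether
Theorem \ref{main} holds for the powers $r>4$ that are not covered by (C).

\appendix
\section{Appendix}

We write $y_j=\ip y{\phi_j}$, $\cH_m=\mathrm{span}(\phi_1,\dots,\phi_m)$, and
$P_m$ for the orthogonal projection onto $\cH_m$. An index $1\le m<d$ is a
\emph{gap} if $\lambda_m>\lambda_{m+1}$. Symmetric matrices are compared in the
positive semidefinite order $\preceq$. For a configuration $\ba$ we use the
following vectors of $\mathbb R^k$:
\[
\ba^{(j)}=(\ip{a_i}{\phi_j})_{i\le k},\qquad
\bz(x)=(\|x-a_i\|^2)_{i\le k},\qquad \one=(1,\dots,1)\tp.
\]

The first lemma is an integration by parts in the manner of Stein \cite{stein}.
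Its two extra degrees of freedom are familiar from identities for noncentral
$\chi^2$ laws. In case (E1), let $Y=X$, $c=2$, and let $\eta\sim\chi^2_2$ be
independent of $(S,X)$. In cases (E2) and (E3), let $Y=\Gamma^{1/2}\mathbf B$,
$c=2/d$ and $\eta=1-\|\mathbf B\|^2$.

\begin{lemma}\label{grad}
Let $\Psi$ be smooth near $[0,\infty)^k$, and assume that $\Psi$ and its
derivatives have polynomial growth on $[0,\infty)^k$. Fix $s\ge0$ and put
$\bZ=\bz(sX)$ and $J(\ba)=E\Psi(\bZ)$. Then
\[
\frac{\partial J}{\partial\ba^{(j)}}=2\,\bM(\lambda_j)\,\ba^{(j)},\qquad
\bM(\lambda)=\bD+\bK(\lambda),\qquad \bD=\diag E\nabla\Psi(\bZ),
\]
where
\begin{align}
\bK(\lambda)&=E\int_0^{s^2\lambda\eta}\nabla^2\Psi(\bZ+\tau\one)\,d\tau
&&\text{in cases (E1), (E2)},\label{K1}\\
\bK(\lambda)&=c\,s^2\lambda\,E\,\nabla^2\Psi\big(\bz(sY)+s^2\lambda\eta\one\big)
&&\text{in cases (E1), (E3)}.\label{K2}
\end{align}
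\end{lemma}

\begin{proof}[\textsc{Proof}]
The case $s=0$ is immediate. Otherwise we absorb $s^2$ into $\Gamma$ and take
$s=1$. With $f=\partial_i\Psi$,
\[
\partial J/\partial a^{(j)}_i=2a^{(j)}_iEf(\bZ)-2E[X_jf(\bZ)].
\]
We must show that $-E[X_jf(\bZ)]=(\bK(\lambda_j)\ba^{(j)})_i$. Note that
$\partial\bz/\partial x_j=2x_j\one-2\ba^{(j)}$.

In case (E1), put
$h(x)=\int_0^\infty f(\bz(x)+\tau\one)e^{-(x_j^2+\tau)/(2\lambda_j)}d\tau$. The
terms of $\partial h/\partial x_j$ containing the factor $2x_j$ form an exact
derivative in $\tau$. Hence
\[
\frac{\partial h}{\partial x_j}=-2e^{-x_j^2/(2\lambda_j)}\Big[x_jf(\bz)+
\int_0^\infty\nabla f(\bz+\tau\one)\tp\ba^{(j)}e^{-\tau/(2\lambda_j)}d\tau\Big].
\]
The integral of this expression in $x_j$ vanishes, and $X_j$ is independent of
the other coordinates. Both formulas follow, because $e^{-\tau/(2\lambda)}$
equals $P(\lambda\eta>\tau)$ and also equals $2\lambda$ times the density of
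$\lambda\eta$.

In case (E2), put $u(x)=\lambda_j(1-\ip x{\Gamma^{-1}x})$ and
$h(x)=\int_0^{u(x)}f(\bz(x)+\tau\one)d\tau$. Since
$\partial u/\partial x_j=-2x_j$,
\[
\frac{\partial h}{\partial x_j}=-2x_jf(\bz)
-2\int_0^{u(x)}\nabla f(\bz+\tau\one)\tp\ba^{(j)}d\tau .
\]
This has mean zero over the ellipsoid, because $h$ vanishes on its boundary.

In case (E3), put
$\tilde\bz(v)=\bz(\Gamma^{1/2}v)+\lambda_j(1-\|v\|^2)\one$ and
$h=f\circ\tilde\bz$. Then
$\partial h/\partial v_j=-2\lambda_j^{1/2}\nabla f(\tilde\bz)\tp\ba^{(j)}$. The
divergence theorem gives
$E[U_jh(\mathbf U)]=d^{-1}E\,\partial_jh(\mathbf B)$, which is the required
identity.
\end{proof}

We next construct the paths along which the points will move. Fix a finite $N$
and put $\Pi_m=P_N-P_m$ for $0\le m\le N$. A \emph{descent} for a
finite--dimensional subspace $\cW$ is a smooth family $(T_t)_{0\le t\le1}$ of
linear maps of $\cH_N$, extended by the identity on $\cH_N^\perp$, such that
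$T_0=I$ and
\begin{equation}\label{desc}
\frac d{dt}\|\Pi_mT_ty\|^2=-\ell_{m,t}(y)^2,\qquad y\in\cW,\quad 0\le m<N.
\end{equation}
Here the $\ell_{m,t}$ are linear forms on $\cW$, continuous in $t$. If
$\ell_{0,t}=0$ for all $t$, then every $T_t$ is an isometry on $\cW$, and we
call the descent \emph{isometric}.

\begin{lemma}\label{paths}
Let $\cW$ be a finite--dimensional subspace.
\begin{enumerate}
\item[a)] If $\cW$ is not $\Gamma$--invariant, it has an isometric descent with
$\ell_{m,0}\ne0$ at some gap $m$.
\item[b)] If $\cW$ is invariant but not principal, then, for a suitable
eigenbasis, it has an isometric descent with $\ell_{m,t}\ne0$ for all $t>0$ at
some gap $m$.
\item[c)] For every nonzero linear form $\ell$ on $\cW$ there is a descent with
$\ell_{0,t}=\beta e^{-t}\ell$, where $\beta>0$.
\end{enumerate}
If $\cW\subset\cH_N$, where $N$ is a gap or $N=d<\infty$, this value of $N$ can
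be used in a) and b).
\end{lemma}

\begin{proof}[\textsc{Proof}]
For $w\in\cH_N$, define a triangular operator $A_w$, vanishing on
$\cH_N^\perp$, by
\[
(A_wy)_j=w_j(r_{j-1}+r_j),\quad 1\le j\le N,\qquad\text{where }
r_m=\ip{\Pi_mw}y .
\]
Since $w_jy_j=r_{j-1}-r_j$ and $r_N=0$, a telescoping sum gives
\begin{equation}\label{tele}
\ip{\Pi_mA_wy}y=\ip{\Pi_mw}y^2 .
\end{equation}
In particular $\ip{A_w^*w-w}w=0$ when $\|w\|=1$. Therefore, for a unit vector
$w\in\cH_N$, the system
\[
\dot w(t)=A_{w(t)}^*w(t)-w(t),\qquad \dot T_t=-A_{w(t)}T_t,\qquad
w(0)=w,\quad T_0=I,
\]
has a global smooth solution with $\|w(t)\|=1$. By \eqref{tele}, it satisfies
\eqref{desc} with $\ell_{m,t}(y)=\sqrt2\,\ip{\Pi_mw(t)}{T_ty}$. Moreover
$\frac d{dt}\ip{w(t)}{T_ty}=-\ip{w(t)}{T_ty}$, so
\[
\ell_{0,t}(y)=\sqrt2\,e^{-t}\ip wy .
\]

For large $N_0$, the orthogonal projection $P_\cW$ maps $\cH_{N_0}$ onto $\cW$.
Every linear form on $\cW$ is therefore represented by a vector of $\cH_{N_0}$.
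Normalizing this vector proves c).

To prove a), note that $\Gamma$ is a norm--convergent linear combination of the
identity and of the projections $P_m$ at the gaps. Hence there are a gap $m$ and
vectors $y\in\cW$ and $v\perp\cW$ with $\ip v{P_my}\ne0$. Let
$G:\cW\to\cH_{N_0}$ be a linear right inverse of $P_\cW$. For $N\ge N_0$, the
vectors $P_Nv-GP_\cW P_Nv$ lie in $\cH_N\cap\cW^\perp$, and they converge to
$v$. So there is a unit vector $w\in\cH_N\cap\cW^\perp$, for some $N$, with
$\ip w{P_my}\neq0$. If $\cW\subset\cH_N$, we may simply normalize $P_Nv$.
Necessarily $m<N$. The descent generated by $w$ is isometric, and
$\ell_{m,0}(y)=-\sqrt2\,\ip w{P_my}\ne0$.

To prove b), choose the eigenbasis so that each element belongs to $\cW$ or to
$\cW^\perp$. There are $\phi_j\perp\cW$ and $\phi_l\in\cW$ with
$\lambda_j>\lambda_l$. Let $T_t$ be the rotation by the angle $t$ in their
plane. Then \eqref{desc} holds with $\ell_{m,t}(y)=\sqrt{\sin2t}\;y_l$ for
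$j\le m<l$, and $\ell_{m,t}=0$ otherwise. At least one index $j\le m<l$ is a
gap.
\end{proof}

We now combine the two lemmas. Let $\theta\in\{0,1\}$ and $a_1,\dots,a_k\in\cW$,
and let $(T_t)$ be a descent for $\Gamma^{\theta/2}\cW$. Put
\[
a_i(t)=\Gamma^{-\theta/2}T_t\Gamma^{\theta/2}a_i,\qquad
\bc_m(t)=\big(\ell_{m,t}(\Gamma^{\theta/2}a_i)\big)_{i\le k},\qquad
\bL(\lambda)=\lambda^{-\theta}\bM(\lambda),
\]
where $\bM$ is computed at $\ba(t)$. Only the first $N$ coordinates move, so
$\ba(t)$ is a well defined smooth path.

\begin{lemma}\label{master}
In the setting of Lemma \ref{grad},
\begin{equation}\label{eq:master}
-\frac d{dt}J(\ba(t))=\bc_0\tp\bL(\lambda_1)\bc_0+
\sum_{m=1}^{N-1}\bc_m\tp\big[\bL(\lambda_{m+1})-\bL(\lambda_m)\big]\bc_m .
\end{equation}
\end{lemma}

\begin{proof}[\textsc{Proof}]
Let $\mathbf G_m=\sum_{m<j\le N}\lambda_j^\theta\,\ba^{(j)}(t)\,\ba^{(j)}(t)\tp$.
This is the Gram matrix of the vectors $\Pi_mT_t\Gamma^{\theta/2}a_i$.
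Polarizing \eqref{desc} gives $\dot{\mathbf G}_m=-\bc_m\bc_m\tp$ for $m<N$,
while $\mathbf G_N=0$. By Lemma \ref{grad},
\[
\frac d{dt}J(\ba(t))=\sum_{j=1}^N\mathrm{tr}\big[\bL(\lambda_j)
(\dot{\mathbf G}_{j-1}-\dot{\mathbf G}_j)\big].
\]
Summation by parts gives \eqref{eq:master}.
\end{proof}

Below, $\xi=(\xi_1,\dots,\xi_k)$ has independent coordinates with a common
smooth density supported in $[1,2]$.

\begin{proof}[\textsc{Proof of Theorem \ref{rearr}}]
By conditioning on $S$, it suffices to treat $V=sX$ in cases (E1) and (E2), with
$O$ independent of $s$. The function $\bz\mapsto E\Psi(\bz+\eps\xi)$ is concave
and satisfies the assumptions of Lemma \ref{grad}. By \eqref{K1}, its matrix
$\bM(\lambda)$ is nonincreasing in $\lambda$. Apply \eqref{eq:master} with
$\theta=0$ and $\bc_0=0$, integrate in $t$, and let $\eps\to0$. This shows that
$E\Psi(\bz(sX))$ does not increase along any isometric descent.

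Let $q=\dim\cW$. For orthonormal $q$--tuples $f$ and $f'$, write $f\le f'$ if
the isometry $f_l\mapsto f'_l$ satisfies the inequality of the theorem for all
$s$, $X$, $k$, $\Psi$ and all points in the span of $f$. This relation is
reflexive and transitive. It is closed by dominated convergence.

Suppose first that $f$ lies in $\cH_N$, where $N$ is a gap or $N=d<\infty$.
Choose $f'$ maximizing $\sum_l\ip{f'_l}{\Gamma f'_l}$ over the compact set of
tuples in $\cH_N$ with $f\le f'$. Along an isometric descent for the span of
$f'$,
\[
\frac d{dt}\sum_l\ip{T_tf'_l}{\Gamma T_tf'_l}
=\sum_l\sum_{m=1}^{N-1}(\lambda_m-\lambda_{m+1})\,\ell_{m,t}(f'_l)^2 .
\]
If this span were not principal, part a) or b) of Lemma \ref{paths} would give a
tuple $T_1f'\ge f'$ in $\cH_N$ with a larger value. So it is principal. This
settles the case $d<\infty$.

If $d=\infty$, there are infinitely many gaps. Approximate an orthonormal basis
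$f$ of $\cW$ by orthonormal tuples $f^n$ with finitely many nonzero coordinates,
and choose $g^n\ge f^n$ spanning principal subspaces. The orthonormal
$q$--tuples spanning a principal subspace form a compact set. Any limit point
$g$ of $(g^n)$ belongs to this set and satisfies $f\le g$. It defines $O$.
\end{proof}

\begin{proof}[\textsc{Proof of Lemma \ref{exist}}]
From a minimizing sequence, extract a subsequence along which each point either
converges weakly or tends to infinity in norm. Keep the weak limits and put the
other points at $0$. Weak lower semicontinuity of the norm and Fatou's lemma show
that this configuration is a minimizer.

If $P(V\in\cD_i)=0$, deleting $a_i$ does not change the risk. The support of $V$
is infinite, so we can reinsert $a_i$ at a support point different from all the
others. This strictly lowers the risk. Hence all domains of a minimizer have
positive probability.
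\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{main}}]
Linear losses satisfy (B), so under (A) we assume that $\psi$ is not linear.
Take $\theta=0$ under (A) and $\theta=1$ under (B) or (C). We use the
representation (E1), except under (B) with $d<\infty$, where we use (E3). The
symbol $\psi'$ denotes the right derivative. Under (B) it is concave, nonnegative
and not identically zero, hence nondecreasing and positive on $(0,\infty)$.

Fix a descent for $\Gamma^{\theta/2}\cW$ such that every $\bc_0(t)$ is a
multiple of $\one$, possibly zero. We will find $\gamma>0$ such that, for all
small $t$,
\begin{equation}\label{goal}
R(\ba)-R(\ba(t))\ge\gamma\int_0^t
\sum_{\substack{0\le m<N\\ m=0\ \text{or a gap}}}\|\bc_m(u)\|^2\,du .
\end{equation}

\smallskip\noindent\emph{Step 1: smoothing.}
Let $F(\bz)=E\min_i(z_i+\eps\xi_i)$. This function is smooth and concave, and
\[
F(\bz+\tau\one)=F(\bz)+\tau,\qquad \eps\le F(\bz)-\min_iz_i\le2\eps .
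\]
Its gradient $\pi=\nabla F$ is a probability vector, so
$\pi\pi\tp\preceq\diag\pi$. It equals the $i$th coordinate vector when
$z_l-z_i>\eps$ for all $l\ne i$. Also $\nabla^2F\,\one=0$.

Put $\psi_\eps(x)=E\psi(x+\eps\xi_1)$ under (A) or (B), and $\psi_\eps=\psi$
under (C). Lemma \ref{grad} applies to $\Psi=\psi_\eps\circ F$. We have
$\nabla\Psi=\psi_\eps'(F)\pi$ and
\begin{equation}\label{hess}
\nabla^2\Psi(\bz+\tau\one)=\psi_\eps''(F+\tau)\,\pi\pi\tp
+\psi_\eps'(F+\tau)\,\nabla^2F,
\end{equation}
with $F$, $\pi$ and $\nabla^2F\preceq0$ evaluated at $\bz$.

\smallskip\noindent\emph{Step 2: matrix inequalities.}
Fix $S=s$ and a point of the path, and evaluate $F$ and $\pi$ at $\bZ$. We claim
that
\begin{equation}\label{lower}
-\frac d{dt}J(\ba(t))\ge\sum_{m=0}^{N-1}
E\big[\omega_m^\eps\,(\bc_m\tp\pi)^2\big],
\end{equation}
with the following nonnegative weights. Under (A),
\[
\omega_0^\eps=\psi_\eps'(F+s^2\lambda_1\eta),\qquad
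\omega_m^\eps=\psi_\eps'(F+s^2\lambda_{m+1}\eta)-\psi_\eps'(F+s^2\lambda_m\eta).
\]
Under (B) or (C),
\[
\omega_0^\eps=\lambda_1^{-1}\psi_\eps'(F),\qquad
\omega_m^\eps=\kappa\,(\lambda_{m+1}^{-1}-\lambda_m^{-1})\,\psi_\eps'(F),
\]
where $\kappa\in(0,1]$ does not depend on $\eps$, $s$ or $t$.

Consider first the term $m=0$ of \eqref{eq:master}. By \eqref{hess},
$\one\tp\nabla^2\Psi(\bz+\tau\one)\one=\psi_\eps''(F+\tau)$. Under (A),
\eqref{K1} then gives $\one\tp\bL(\lambda_1)\one=E\omega_0^\eps$. Under (B) or
(C), \eqref{K2} and $\psi_\eps''\ge0$ give
$\one\tp\bL(\lambda_1)\one\ge E\omega_0^\eps$. Since $\bc_0$ is a multiple of
$\one$ and $\one\tp\pi=1$, this is the required bound. We turn to $m\ge1$.

Under (A), the last term of \eqref{hess} is negative semidefinite. Integrating
over $s^2\lambda_{m+1}\eta\le\tau\le s^2\lambda_m\eta$ and using \eqref{K1}, we
get $\bL(\lambda_{m+1})-\bL(\lambda_m)\succeq E[\omega_m^\eps\pi\pi\tp]$.

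Under (B), $\psi_\eps''$ is nonincreasing and $\psi_\eps'$ is nondecreasing.
Hence \eqref{hess} is nonincreasing in $\tau$, and \eqref{K2} shows that
$\bK(\lambda)/\lambda$ is nonincreasing. Therefore, with $\kappa=1$,
\begin{equation}\label{BC}
\bL(\lambda_{m+1})-\bL(\lambda_m)\succeq
\kappa\,(\lambda_{m+1}^{-1}-\lambda_m^{-1})\,\bD
\succeq E[\omega_m^\eps\pi\pi\tp].
\end{equation}

Under (C), put
\[
p=\frac r2-1>1,\qquad \Lambda=\sum_{j>k}\lambda_j,\qquad
\kappa=1-\frac{4p\lambda_1}{\Lambda+4\lambda_1}.
\]
The bound on $r$ says exactly that $\kappa>0$. To obtain \eqref{BC}, it suffices
to prove $-\lambda^2\bL'(\lambda)\succeq\kappa\bD$ for $0<\lambda\le\lambda_1$.
This is clear if $s=0$. Otherwise we may take $s=1$, since rescaling $\Gamma$
does not change $\kappa$. Let $f=\psi'$, a positive multiple of $x^p$, and let
$\zeta=F+\lambda\eta'$ with $\eta'\sim\chi_4^2$ independent of $X$. We have
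$E[\eta\,g(\eta)]=2Eg(\eta')$ and $f',f''\ge0$. So \eqref{K2} and \eqref{hess}
yield
\[
-\lambda^2\bL'(\lambda)\succeq
E\big[\big(f(F)-4\lambda^2f''(\zeta)\big)\diag\pi\big].
\]
Let $E_*$ denote conditional expectation given the $k$ variables
$\ip X{a_i(t)}$. These determine $\pi$ and the nearest point. The conditional
covariance of $X$ is $\Gamma^{1/2}(I-P)\Gamma^{1/2}$ for an orthogonal projection
$P$ of rank at most $k$, so its trace is at least $\Lambda$. Hence
$E_*\zeta\ge\Lambda+4\lambda$. Two integrations by parts give
\[
f(x)=E\big[(f-4\lambda f'+4\lambda^2f'')(x+\lambda\eta')\big],\qquad x>0.
\]
Since $E_*\zeta^p\ge E_*\zeta\;E_*\zeta^{p-1}$, we conclude that
\[
E_*\big[f(F)-4\lambda^2f''(\zeta)\big]=E_*\big[f(\zeta)-4\lambda f'(\zeta)\big]
\ge\Big(1-\frac{4p\lambda}{\Lambda+4\lambda}\Big)E_*f(\zeta)
\ge\kappa\,E_*f(F).
\]
As $\bD=E[f(F)\diag\pi]$, this proves \eqref{BC} and completes the proof of
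\eqref{lower}.

\smallskip\noindent\emph{Step 3: removing the smoothing.}
Let $\rho_u=\min_i\|V-a_i(u)\|^2$, and let $\cD_i(u)$ be the domains of
$\ba(u)$. Define $\omega_m(u)$ by replacing $\psi_\eps'$, $F$, $s$ with $\psi'$,
$\rho_u$, $S$ in $\omega_m^\eps$. Under (A), set $\omega_m(u)=0$ on $\{S=0\}$.

Integrate \eqref{lower} along the path and let $\eps\to0$. Use dominated
convergence on the left. On the right, use Fatou's lemma and the right continuity
of $\psi'$. Integrating the result with respect to the law of $S$ gives
\[
R(\ba)-R(\ba(t))\ge\int_0^t\sum_{m,i}c_{m,i}(u)^2\,\gamma_{m,i}(u)\,du,
\qquad
\gamma_{m,i}(u)=E\big[\omega_m(u)\,\mathbb I_{\cD_i(u)}(V)\big].
\]
Almost surely, $\omega_m(u)$ is continuous at $u=0$. Under (A), this holds
because $\psi'$ has countably many jumps and $\eta$ has a density. Since the
domains are defined by strict inequalities, Fatou's lemma gives
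$\liminf_{u\to0}\gamma_{m,i}(u)\ge\gamma_{m,i}(0)$. Also $c_{m,i}\equiv0$ if
$a_i=0$. Thus \eqref{goal} follows once we show that $\gamma_{m,i}(0)>0$ whenever
$a_i\ne0$ and $m$ is zero or a gap.

Under (B) or (C), this holds because $P(V\in\cD_i)>0$, $P(V=a_i)=0$, and
$\psi'>0$ on $(0,\infty)$. Under (A), $\psi'$ is nonincreasing and nonconstant.
So there is $x_*>0$ such that $\psi'(x)>\psi'(x')\ge0$ whenever $0<x<x_*<x'$.
Given $S=s>0$, the element $V$ charges every ball around $a_i$, and $\eta$
independently charges every interval of $(0,\infty)$. Hence, for a gap $m$, the
event
\[
\big\{V\in\cD_i,\quad
\rho_0+S^2\lambda_{m+1}\eta<x_*<\rho_0+S^2\lambda_m\eta\big\}
\]
has positive probability, and $\omega_m(0)>0$ on it. For $m=0$, use the event
$\{S>0,\ V\in\cD_i,\ \rho_0+S^2\lambda_1\eta<x_*\}$. This proves \eqref{goal}.

\smallskip\noindent\emph{Step 4: conclusion.}
The vectors $\Gamma^{\theta/2}a_i$ span $\cW'=\Gamma^{\theta/2}\cW$, so
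$\bc_m(t)=0$ only if $\ell_{m,t}=0$. Since $\Gamma$ is injective, $\cW'$ is
invariant if and only if $\cW$ is, and then $\cW'=\cW$.

Let $\ba$ be self--consistent. If $\cW$ were not invariant, Lemma
\ref{paths} a) and \eqref{goal} would give $R(\ba(t))\le R(\ba)-\gamma't$ for
small $t$, with $\gamma'>0$. This is impossible, because
$\|\ba(t)-\ba\|=O(t)$. If $0$ were outside the affine hull of the points, some
linear form on $\cW'$ would equal $1$ at every $\Gamma^{\theta/2}a_i$. Lemma
\ref{paths} c) would then give $\bc_0(t)=\beta e^{-t}\one$, and \eqref{goal}
would lead to the same contradiction. This proves a).

If $\ba$ is locally principal, then $\cW$ is invariant by a). If it were not
principal, Lemma \ref{paths} b) and \eqref{goal} would give $R(\ba(t))<R(\ba)$
for all small $t>0$. This proves b).
\end{proof}

\begin{proof}[\textsc{Proof of Theorem \ref{counter}}]
Gou and Long \cite[Theorem 1]{gl} proved the following. For $N(0,I_d)$ with
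$d\ge2$ and squared error, the optimal triples are exactly the equilateral
triangles centred at $0$ with circumradius $\varrho=3\sqrt3/(2\sqrt{2\pi})$. Let
$\cT$ be this compact set of triples, let $\Delta$ be their risk, and let
$b=\sqrt3\varrho/2$ be half their side. For $\beta>2b$, to be chosen below, put
\[
Q=\diag(0,2b,\dots,2b,\beta),\qquad h_\ba(v)=\max_i\ip{a_i}v,\qquad
\Phi(\ba)=\min_{\|v\|=1}\Big\{h_\ba(v)+\tfrac12\ip v{Qv}\Big\},
\]
where $\phi_1,\dots,\phi_d$ is the canonical basis.

\smallskip\noindent\emph{Step 1: orienting the triangle.}
Let $\cT'$ consist of the triples of $\cT$ contained in $\phi_d^\perp$.
Restricting the minimum to $v\perp\phi_d$ defines a continuous function
$\Phi_0\ge\Phi$ that does not depend on $\beta$. We claim that $\Phi_0<b$ on
$\cT'$. Indeed, $h_\ba(\phi_1)+h_\ba(-\phi_1)\le2b$, so $\Phi_0(\ba)\ge b$ would
force $h_\ba(\pm\phi_1)=b$. The vertices would then be
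$\pm b\phi_1-\frac\varrho2e$ and $\varrho e$, for a unit vector $e$ orthogonal
to $\phi_1$ and $\phi_d$. At $v=\phi_1\cos x+e\sin x$, with $x>0$ small, the
expression in braces equals $b-\varrho x/2+O(x^2)<b$, a contradiction. By
compactness, $b_0=\max_{\cT'}\Phi_0<b$.

Let $\ba^*\in\cT$ have vertices $\pm b\phi_1-\frac\varrho2\phi_d$ and
$\varrho\phi_d$. For a unit vector $v$ we have
$h_{\ba^*}(v)\ge bv_1^2-\varrho|v_d|/2$. Therefore
\[
h_{\ba^*}(v)+\tfrac12\ip v{Qv}\ge
b+\Big(\frac\beta2-b\Big)v_d^2-\frac\varrho2|v_d|
\ge b-\frac{\varrho^2}{8(\beta-2b)} .
\]
Fix $\beta$ so large that $\Phi(\ba^*)>b_0$, and fix $b_1$ with
$b_0<b_1<\Phi(\ba^*)$.

\smallskip\noindent\emph{Step 2: a tail estimate.}
Let $V_n\sim N(0,(I+Q/n)^{-1})$ and $\rho_\ba(x)=\min_i\|x-a_i\|^2$. The
smallest covariance eigenvalue is simple, with eigenvector $\phi_d$. We claim
that, uniformly for $\ba$ in a bounded set,
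\begin{equation}\label{tail}
\log E\big(\rho_\ba(V_n)-n^2\big)_+=-\frac{n^2}2-n\,\Phi(\ba)+O(\log n).
\end{equation}
Use polar coordinates $\tau v$ and write $\tau=n+h_\ba(v)+x$. For large $n$,
only $\tau\ge n/2$ contributes. In that range
$|\sqrt{\rho_\ba(\tau v)}-n-x|\le C/n$ for a constant $C>0$, so the integrand
vanishes unless $x\ge-C/n$. For such $x$, the exponent of the density satisfies
\[
\frac{\tau^2}2\Big(1+\frac{\ip v{Qv}}n\Big)\ge
\frac{n^2}2+n\Big(h_\ba(v)+\tfrac12\ip v{Qv}\Big)+nx-O(1),
\]
and the two sides differ by $O(1)$ if $x\le1$. Integration gives the upper bound
in \eqref{tail}. For the lower bound, keep only the directions $v$ within $1/n$
of a minimizer in the definition of $\Phi(\ba)$, and the range
$2C/n\le x\le3C/n$. There $\rho_\ba-n^2\ge2C$.

\smallskip\noindent\emph{Step 3: the loss.}
Take $\psi_n(x)=x+\nu_n(x-n^2)_+$ with $\nu_n=\exp(n^2/2+nb_1)$. Suppose that,
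for infinitely many $n$, there are principal points $\ba_n$ for $(V_n,\psi_n)$
contained in $\phi_d^\perp$. By \eqref{tail} and $\Phi(\ba^*)>b_1$, the risk of
$\ba^*$ tends to $\Delta$. Hence
\begin{equation}\label{comp}
E\rho_{\ba_n}(V_n)+\nu_nE\big(\rho_{\ba_n}(V_n)-n^2\big)_+\le\Delta+o(1).
\end{equation}
Write $V_n=(I+Q/n)^{-1/2}V_\infty$ with $V_\infty\sim N(0,I_d)$. The function
$\sqrt{\rho_\ba}$ is $1$--Lipschitz and $E\|V_n-V_\infty\|^2\to0$. So
$(\ba_n)$ is a minimizing sequence for the squared error of $V_\infty$. It is
bounded, since otherwise Fatou's lemma would show that at most two points attain
the risk $\Delta$. A subsequence therefore converges to some $\ba\in\cT'$, and
$\Phi(\ba)\le b_0<b_1$. By \eqref{tail}, the second term of \eqref{comp} tends
to infinity along this subsequence, a contradiction.

Thus $(V_n,\psi_n)$ has the required property for all large $n$. Finally, every
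principal subspace of dimension at most $3\le d-1$ is contained in
$\phi_d^\perp$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bb} Bali, J. L. and Boente, G. Principal points and elliptical
distributions from the multivariate setting to the functional case.
arXiv:2006.04188.

\bibitem{bst} Boente, G., Salibi\'an--Barrera, M. and Tyler, D. E. (2014). A
characterization of elliptical distributions and some optimality properties of
principal components for functional data. \emph{J. Multivariate Anal.}
\textbf{131}, 254--264.

\bibitem{flury} Flury, B. (1990). Principal points. \emph{Biometrika}
\textbf{77}, 33--41.

\bibitem{gl} Gou, Y. and Long, C. (2026). The optimal three--point quantizer of
the standard Gaussian. arXiv:2611.36858.

\bibitem{glp} Graf, S., Luschgy, H. and Pag\`es, G. (2007). Optimal quantizers
for Radon random vectors in a Banach space. \emph{J. Approx. Theory}
\textbf{144}, 27--53.

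\bibitem{lp02} Luschgy, H. and Pag\`es, G. (2002). Functional quantization of
Gaussian processes. \emph{J. Funct. Anal.} \textbf{196}, 486--531.

\bibitem{lp25} Luschgy, H. and Pag\`es, G. (2025). Locally optimal functional
quantization. arXiv:2504.08681.

\bibitem{mk} Matsuura, S. and Kurata, H. (2011). Principal points of a
multivariate mixture distribution. \emph{J. Multivariate Anal.} \textbf{102},
213--224.

\bibitem{muirhead} Muirhead, R. J. (1982). \emph{Aspects of Multivariate
Statistical Theory}. Wiley, New York.

\bibitem{stein} Stein, C. (1981). Estimation of the mean of a multivariate normal
distribution. \emph{Ann. Statist.} \textbf{9}, 1135--1151.

\bibitem{tk} Tarpey, T. and Kinateder, K. (2003). Clustering functional data.
\emph{J. Classification} \textbf{20}, 93--114.

\bibitem{tlf} Tarpey, T., Li, L. and Flury, B. (1995). Principal points and
self--consistent points of elliptical distributions. \emph{Ann. Statist.}
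\textbf{23}, 103--112.

\bibitem{tl} Tarpey, T. and Loperfido, N. (2015). Self--consistency and a
generalized principal subspace theorem. \emph{J. Multivariate Anal.}
\textbf{133}, 27--37.

\end{thebibliography}

\end{document}
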